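# Kernel Tests of Distributional Treatment Effects: How Much Power Can the Efficient Estimator Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Luedtke (2026) test for conditional distributional treatment effects using the Hilbert norm of an efficient estimator. We ask whether a less efficient estimator, such as one built on a wrong outcome model, can make the same test more powerful. It can, at every level and every target power. However, its advantage has a ceiling that does not depend on the kernel, the dimension, the data distribution or the alternative. At level $\alpha\le0.1$ and power at least $1/2$, the efficient estimator asymptotically needs at most $c_\alpha/(c_\alpha-1)$ times as many observations as any regular competitor with a centered Gaussian limit, where $c_\alpha$ is the $\chi^2_1$ critical value. This factor is below $1.36$ at $\alpha=0.05$, and its excess over one is sharp as $\alpha\to0$. In high effective dimension, the efficient estimator is always optimal if and only if the target power exceeds $1/2$. We also find the order of the ceiling for the Wald-type test, and the exact tuning threshold at which it disappears for the max-aggregated test. The main tool is a two-sided, dimension-free inequality for quantiles of Gaussian quadratic forms.

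## 1. Introduction

For a scalar parameter, efficient estimation and efficient testing go together: a smaller asymptotic variance gives greater local power (van der Vaart, 1998, Chapter 25). Efficiency theory now extends to Hilbert-valued parameters (Luedtke and Chung, 2024), including kernel embeddings of distributional treatment effects.

Jain and Luedtke (2026) apply this theory to the smoothed conditional distributional treatment effect (SCoDiTE). They prove that their one-step estimator $\bar\psi_n$ is locally asymptotically minimax. They then build three tests on it: a maximum mean discrepancy (MMD) test, a Wald-type test, and a test that aggregates over bandwidths. Their testing theorems establish level and consistency.

It is tempting to conclude that $\bar\psi_n$ is also the best estimator to use in these tests. The convolution theorem and Anderson's lemma do show that it gives the smallest MMD critical value. However, extra noise also enlarges the statistic under the alternative, and neither result says which effect is stronger. We therefore ask:

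> By what factor can the required sample size fall when $\bar\psi_n$ is replaced by an inefficient estimator and the test is recalibrated?

App. A reviews earlier work and credits the techniques we use.

**Our Contributions.**

1. For the MMD test, we show that this factor can exceed one, bound it explicitly, and prove that the bound is asymptotically sharp.
2. We characterize the target powers at which high effective dimension makes the efficient estimator exactly optimal.
3. We determine the order of the factor for the Wald-type test, and exactly when it is finite for the max-aggregated test.
4. We show that among $\ell_p$-norm tests the factor is finite only for $p=2$.
5. We locate every lower quantile of a squared Gaussian norm, with arbitrary mean, to within the largest covariance eigenvalue. This gives sample size formulas with a guaranteed relative error.

## 2. Preliminaries

### 2.1 Problem Setup

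The data are i.i.d. copies of $(X,A,Y)\sim P_\star$, with binary treatment $A$ and propensity score $\pi$ bounded away from $0$ and $1$. Bounded kernels $k$ and $\ell$ have feature maps $K_x$ and $L_y$. Their tensor product reproducing kernel Hilbert space $\mathcal H$ is assumed separable. With $\nu_a(x)=E[L_Y\mid A=a,X=x]$, the SCoDiTE and its efficient influence function are

$$\psi=E[K_X\otimes(\nu_1-\nu_0)(X)],$$

$$\phi=K_X\otimes\Big[\frac{A-\pi(X)}{\pi(X)(1-\pi(X))}\{L_Y-\nu_A(X)\}+(\nu_1-\nu_0)(X)\Big]-\psi .$$

We take $P_\star$ in the null, so $\psi=0$, and assume the conditions of Theorem 3.1 of Jain and Luedtke (2026). Then $\bar\psi_n$ is regular and $\sqrt n\,\bar\psi_n\rightsquigarrow\mathbb H_\Sigma$, a centered Gaussian element with covariance $\Sigma=E[\phi\otimes\phi]$. The MMD test rejects when $n\|\bar\psi_n\|^2$ exceeds a consistent estimate of $q_\alpha(\Sigma)$, the upper $\alpha$-quantile of $\|\mathbb H_\Sigma\|^2$.

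Throughout, covariance operators are nonzero and trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\Sigma\|=\lambda_1$ and $\|\Sigma\|_2^2=\sum_j\lambda_j^2$. The upper $p$-quantiles of $N(0,1)$ and $\chi^2_1$ are $z_p$ and $c_p$. The variables $\zeta,\zeta_0,\zeta_1,\dots$ are independent standard normals.

### 2.2 Competing Estimators

A *competitor* is an estimator that is regular at $P_\star$ and has a centered Gaussian limit, either in the nonparametric model or in the submodel where $\pi$ is known. We denote its limiting covariance by $\Sigma'$. Its test uses a consistent estimate of its own critical value $q_\alpha(\Sigma')$. In a randomized experiment, examples include inverse propensity weighting (IPW) and augmented IPW with any fixed, bounded outcome model.

Define $\Pi(\Sigma,h)=\Pr\{\|\mathbb H_\Sigma+h\|^2>q_\alpha(\Sigma)\}$.

**Proposition 2.1** (Local power). *Every competitor has $\Sigma'\succeq\Sigma$. Let $\{P_\epsilon\}$ be a quadratic mean differentiable path through $P_\star$ in the model, along which $\psi$ has derivative $h$. With $\lceil N/\epsilon^2\rceil$ observations from $P_\epsilon$, the rejection probabilities of the two tests converge to $\Pi(\Sigma,\sqrt Nh)$ and $\Pi(\Sigma',\sqrt Nh)$ as $\epsilon\downarrow0$.*

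For $h\ne0$ and $\alpha<\beta<1$, let $N(\Sigma,h)$ be the unique solution of $\Pi(\Sigma,\sqrt Nh)=\beta$. We study the Pitman efficiency of the competitor and its largest possible value:

$$\mathrm{Gain}=\frac{N(\Sigma,h)}{N(\Sigma',h)},\qquad \Gamma(\alpha,\beta)=\sup_{\Sigma\preceq\Sigma',\ h\neq0}\mathrm{Gain}.$$

A gain above one means that the inefficient estimator needs fewer observations. Diagonal pairs $(\Sigma,\Sigma')$ arise in very simple experiments.

**Proposition 2.2** (Realization). *Let $0\prec\Sigma\prec\Sigma'$ be diagonal matrices and let $h\ne0$. Up to a common scale, the triple $(\Sigma,\Sigma',h)$ arises in an experiment with finitely many strata, a binary outcome and $\pi=1/2$, with an IPW competitor.*

Both propositions are proved in App. B. By continuity, the lower bounds in Theorems 3.2, 3.3 and 3.5 and in Proposition 3.4 hold even among such experiments.

## 3. Main Results

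### 3.1 Theoretical Guarantees

**The MMD test.** Let $D_\alpha(\Sigma)=q_\alpha(\Sigma)-\operatorname{tr}\Sigma$ be the centered critical value.

**Theorem 3.1** (Universal bound). *Let $\alpha\le0.1$. If $\beta\ge1/2$, then for all $\Sigma\preceq\Sigma'$ and $h\ne0$,*

$$\mathrm{Gain}\le\max\Big\{1,\frac{D_\alpha(\Sigma)+\|\Sigma\|}{D_\alpha(\Sigma')}\Big\}\le\frac{c_\alpha}{c_\alpha-1}.\tag{1}$$

*If $\alpha<\beta<1/2$, then*

$$\Gamma(\alpha,\beta)\le\frac{c_\alpha}{c_\alpha-1}\Big(1-\frac{z_\beta}{z_\alpha}\Big)^{-2}.$$

The constant in (1) is below $1.36$ at $\alpha=0.05$ and below $1.18$ at $\alpha=0.01$. The theorem also covers statistics $n\langle\Omega\bar\psi_n,\bar\psi_n\rangle$ when both tests use the same limiting positive definite operator $\Omega$: apply it after multiplying by $\Omega^{1/2}$.

**Theorem 3.2** (Sharpness). *We have $\Gamma(\alpha,\beta)>1$ for all $0<\alpha<\beta<1$. Moreover, as $\alpha\to0$:*

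1. *$\Gamma(\alpha,1/2)-1\sim1/c_\alpha$, and $\Gamma(\alpha,\beta)-1\asymp1/c_\alpha$ for fixed $\beta>1/2$;*
2. *$\Gamma(\alpha,\beta)-1\sim2z_\beta/z_\alpha$ for fixed $\beta<1/2$;*
3. *$\Gamma(\alpha,\alpha^\theta)\to(1+\sqrt\theta)/(1-\sqrt\theta)$ for fixed $\theta\in(0,1)$.*

Thus no level and power make the efficient estimator optimal in every problem. Optimality does hold, with no error term, when the noise is spread over enough directions and the target power exceeds one half.

**Theorem 3.3** (Exact optimality). *Let $\alpha\le0.1$ and $\alpha<\beta<1$. The following are equivalent:*

1. *$\beta>1/2$;*
2. *there is $r_0=r_0(\alpha,\beta)<\infty$ such that, whenever $\|\Sigma\|_2^2/\|\Sigma\|^2\ge r_0$, we have $\mathrm{Gain}\le1$ for every $\Sigma'\succeq\Sigma$ and every $h\ne0$.*

The rank condition concerns only $\Sigma$, and the competitor is unrestricted. Theorems 3.1–3.3 are proved in App. D.

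**The Wald-type test.** Jain and Luedtke (2026) set their ridge parameter to $\gamma$ times the trace of the estimated covariance. In the limit, the weight operator is proportional to $(\Sigma+\gamma\operatorname{tr}\Sigma\cdot I)^{-1}$. Let $\Gamma^{\rm Wald}$ be the largest gain when the competitor applies the same rule to $\Sigma'$.

**Proposition 3.4** (Cost of studentizing). *For all $\gamma>0$, we have $\Gamma^{\rm Wald}\asymp1+\gamma^{-1/2}$, with constants depending only on $\alpha$ and $\beta$.*

**The max-aggregated test.** Given MMD statistics $T^1,\dots,T^J$ for $J\ge2$ bandwidths, the SKCDAgg test of Jain and Luedtke rejects when $\max_jT^j/q^j_\tau$ exceeds its upper $\alpha$-quantile under the null. Here $q_\tau^j$ is the upper $\tau$-quantile of the null limit of $T^j$. The test is valid for every $\tau\in(0,1)$. Let $\Gamma^{\rm Agg}$ be the largest gain over jointly Gaussian limits with $\Sigma\preceq\Sigma'$ on the direct sum of the $J$ spaces, each diagonal block of $\Sigma$ being nonzero.

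**Theorem 3.5** (Threshold for aggregation). *For all $0<\alpha<\beta<1$,*

$$\Gamma^{\rm Agg}<\infty\quad\Longleftrightarrow\quad\tau<1-(1-\alpha)^{1/(J-1)}.$$

With the natural choice $\tau=\alpha$, IPW can therefore need an arbitrarily small fraction of the observations that the efficient estimator needs, even at power $0.99$. The choice $\tau=\alpha/J$ prevents this.

**Other norms.** One could instead evaluate the witness function on a grid and take an $\ell_p$ norm. Let $\Gamma_p$ be the largest gain of the level-$\alpha$ test based on $\|\mathbb H_\Sigma+\sqrt Nh\|_{\ell_p}$, over all finite dimensions. Here the required sample size is the infimum of those $N$ giving power at least $\beta$.

**Proposition 3.6** (The role of the Hilbert norm). *For $p\in[1,\infty]$ and $0<\alpha<\beta<1$, we have $\Gamma_p<\infty$ if and only if $p=2$.*

These three results are proved in App. E.

### 3.2 Closed-Form Bounds for the Sample Size

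Theorem 3.1 rests on the following inequality. Let $Q=\|\mathbb H_\Sigma+h\|^2$, and define $g(z)$ by $\Pr\{Q\le g(z)\}=\Phi(z)$. For $z\le0$, put

$$\tilde g(z)=\sup_{u>0}\frac1u\Big\{-\log Ee^{-uQ}-\frac{z^2}2\Big\}.$$

This is the point at which Chernoff's lower-tail bound equals $e^{-z^2/2}$.

**Theorem 3.7** (Quantiles of a squared Gaussian norm). *For every $\Sigma$, $h$ and $z\le0$,*

$$\tilde g(z)-\|\Sigma\|\le g(z)\le\tilde g(z).$$

*In particular, $EQ-\|\Sigma\|\le\operatorname{median}(Q)\le EQ$.*

The coefficient of $\|\Sigma\|$ cannot be lowered, as the median of $(\zeta+\mu)^2$ shows when $\mu\to\infty$.

The Laplace transform is explicit. With $r_\Sigma(u)=\sum_j\{\lambda_j-\log(1+2u\lambda_j)/(2u)\}\ge0$,

$$-\tfrac1u\log Ee^{-uQ}=\operatorname{tr}\Sigma-r_\Sigma(u)+\langle h,(I+2u\Sigma)^{-1}h\rangle.\tag{2}$$

For $d\ge0$, define

$$M(\Sigma,h;d)=\inf_{u>0}\frac{d+r_\Sigma(u)+z_\beta^2/(2u)}{\langle h,(I+2u\Sigma)^{-1}h\rangle}.$$

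**Proposition 3.8** (Sample size). *For $\alpha\le0.1$ and $\beta\ge1/2$,*

$$M(\Sigma,h;D_\alpha(\Sigma))\le N(\Sigma,h)\le M(\Sigma,h;D_\alpha(\Sigma)+\|\Sigma\|).$$

*The ratio of the upper to the lower bound is at most $c_\alpha/(c_\alpha-1)$, and both bounds are nondecreasing in $\Sigma$.*

So although $N$ is not monotone in $\Sigma$, it stays close to an explicit quantity that is. Both results are proved in App. C.

## 4. Examples

The numbers below are evaluated from the limit laws at $\alpha=0.05$.

### 4.1 Two Strata

Suppose the treatment acts only in a stratum where the outcome is nearly certain. In the limit, take $\Sigma=\operatorname{diag}(1,0)$, $\Sigma'=I_2$ and $h=(0,1)$. The two powers are $\Pr(\chi_1^2>3.841-N)$ and $\Pr(\chi^2_2(N)>5.991)$.

| $N$ | 1 | 2 | 3 | 3.5 |
|---|---|---|---|---|
| Efficient | 0.09 | 0.17 | 0.36 | 0.56 |
| IPW | 0.13 | 0.23 | 0.32 | 0.37 |

To match the power of IPW at $N=1$, the efficient estimator needs about 58% more observations. The ordering reverses before the power reaches one half.

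### 4.2 Two Bandwidths

Take the construction in App. E.3 with $J=2$, $\tau=0.1$ and $m=1000$. Normal approximations to the $\chi^2_{1000}$ laws give 80% power at $N\approx550$ for the efficient estimator and $N\approx130$ for IPW. By Theorem 3.1, no single-bandwidth MMD test can show such a gap.

## 5. Discussion

Efficiency of the estimator nearly carries over to the MMD test, and carries over exactly when the effective dimension is high and the target power exceeds one half. The guarantee weakens under studentization and can fail entirely under aggregation. For the aggregated test, we recommend choosing $\tau$ below the threshold of Theorem 3.5.

We have not computed $\Gamma(\alpha,\beta)$ at a fixed level, and our proof gives no numerical value for $r_0$. Cross-statistics (Martinez-Taboada et al., 2023) are not norms of estimators and are not covered. The requirement of a centered limit cannot be dropped, since adding a large deterministic multiple of $h/\sqrt n$ to the estimator turns the MMD test into a one-sided test in the direction $h$.

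# Appendix

## A. Extended Related Work

The local power of quadratic tests has long been studied as a function of the direction of the alternative (Neuhaus, 1976; Janssen, 2000). Baringhaus and Grübel (2026) give a recent application. Zenati and Gretton (2026) study efficient testing for interpretable summaries of distributional effects. Normal approximations to the power (Chen and Qin, 2010) and the standard order bound in Lemma B.1 compare two covariances only in a limit or up to unspecified constants. We know of no earlier sharp comparison that is uniform over $\Sigma\preceq\Sigma'$.

That added noise can improve a suboptimal detector is known as stochastic resonance (Kay, 2000; Chen et al., 2007). Our examples are instances of it, and our upper bounds limit its size for Hilbert norms and Gaussian noise. The aggregation of Schrab et al. (2023) adjusts the levels of the component tests, whereas SKCDAgg rescales their critical values. Theorem 3.5 concerns the latter.

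The quantity $\tilde g$ comes from the signed root used in saddlepoint approximation (Lugannani and Rice, 1980). Nonasymptotic signed-root inequalities are known for binomial laws (Zubkov and Serov, 2013) and gamma laws (Harremoës, 2016). Sen (1989) bounds the median of the noncentral $\chi^2$ law.

The upper bound in Theorem 3.7 adapts the convexity argument of Kwapień (1994) and Paouris and Valettas (2018). The lower bound is, to our knowledge, new. Its proof borrows the heat-flow maximum principle of Borell (2003). It separates the normal direction of a level set from the tangential ones, as is done in mean curvature flow (Evans, 1993). The differentiation identity in Lemma C.1 is of the kind used by Székely and Bakirov (2003).

## B. Extended Problem Setup

### B.1 Cited Results and Conventions

Let $\mu$ be a centered Gaussian measure.

- **Ehrhard (1983).** For convex sets $B_0,B_1$ and $\theta\in(0,1)$,
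$$\Phi^{-1}\mu(\theta B_0+(1-\theta)B_1)\ge\theta\,\Phi^{-1}\mu(B_0)+(1-\theta)\,\Phi^{-1}\mu(B_1).$$
- **Royen (2014).** For closed symmetric convex sets, $\mu(\bigcap_jB_j)\ge\prod_j\mu(B_j)$.
- **Carbery and Wright (2001).** A nonzero polynomial $f$ of degree at most two satisfies $\mu(|f|\le\delta\|f\|_{L^2(\mu)})\le C\sqrt\delta$, with $C$ universal.
- **Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa, 1973). A real variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007).

The first three extend to separable Hilbert spaces by finite-dimensional approximation. The distribution function $F$ of $Q=\|\mathbb H_\Sigma+h\|^2$ is continuous, and Ehrhard's inequality has two consequences.

**(E1)** The function $\Phi^{-1}\circ F$ is concave. Hence $g$ is convex and strictly increasing, $Q$ has the law of $g(\zeta)$, and $F$ is concave on $\{F\ge1/2\}$.

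**(E2)** The function $t\mapsto\Phi^{-1}(\Pi(\Sigma,th))$ is even and convex, with $+\infty$ allowed as a value. Hence the power is nondecreasing in $t\ge0$, and strictly increasing while it lies in $(\alpha,1)$.

The power is continuous in $t$ and tends to one, so $N(\Sigma,h)$ is well defined. Quantiles and $N$ are solutions of strictly monotone equations, so they are continuous under weak convergence of the laws involved. The same holds for the aggregated test, whose acceptance region is also symmetric and convex.

We may therefore prove inequalities for quantiles of $Q$ in finite dimension with $\Sigma\succ0$, and then pass to the limit. Likewise, zero variances in our examples may be replaced by small positive ones.

**Lemma B.1** (Order bounds).

1. *If $\Pr(\|\mathbb H_\Sigma\|^2>x)\ge a>0$ and $\|h\|^2\ge C(a,\beta)\|\Sigma\|_2$, then $\Pr(\|\mathbb H_\Sigma+h\|^2>x)>\beta$.*
2. *If $\|h\|^2\le\eta\|\Sigma\|_2$ with $\eta\le1$, then $\Pr(\|\mathbb H_\Sigma\|^2\le x<\|\mathbb H_\Sigma+h\|^2)\le C\eta^{1/6}$ for every $x$.*

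*Consequently $N(\Sigma,h)\asymp\|\Sigma\|_2/\|h\|^2$, with constants depending only on $\alpha$ and $\beta$.*

*Proof.* Put $S=\|\Sigma\|_2$. The variable $Q$ has mean $\operatorname{tr}\Sigma+\|h\|^2$ and variance at most $2S^2+4S\|h\|^2$. Chebyshev's inequality first gives $x\le\operatorname{tr}\Sigma+\sqrt{2/a}\,S$, and then gives part 1.

In part 2, the two squared norms differ by at most $3\sqrt\eta S$ in $L^1$. They therefore differ by more than $\eta^{1/3}S$ with probability at most $3\eta^{1/6}$. By Carbery–Wright, $\|\mathbb H_\Sigma\|^2$ lies within $\eta^{1/3}S$ of $x$ with probability at most $C\eta^{1/6}$. ∎

### B.2 Proof of Proposition 2.1

For $f\in\mathcal H$, the function $\langle f,\phi\rangle$ is orthogonal to every score of the form $(A-\pi(X))b(X)$. It is therefore the efficient influence function of $\langle f,\psi\rangle$ in both models. The scalar convolution theorem (van der Vaart, 1998, Theorem 25.20) gives $\langle f,\Sigma'f\rangle\ge\langle f,\Sigma f\rangle$.

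Let $n=\lceil N/\epsilon^2\rceil$. Then $\sqrt n\,\psi(P_\epsilon)\to\sqrt Nh$. By regularity, the scaled estimators converge to $\mathbb H_\Sigma+\sqrt Nh$ and $\mathbb H_{\Sigma'}+\sqrt Nh$. Contiguity preserves consistency of the critical values, and Slutsky's lemma finishes the proof. ∎

### B.3 Proof of Proposition 2.2

Let the diagonal entries be $\lambda_x<\lambda'_x$ for $x=1,\dots,m$. Take $k(x,x')=1\{x=x'\}$, and scale $\ell$ so that $\|L_1-L_0\|=1$. The vectors $e_x=K_x\otimes(L_1-L_0)$ are then orthonormal.

Let $\Pr(X=x)=p_x$ and $\Pr(Y=1\mid A,X=x)=\mu_x$. Then $\phi=2(2A-1)(Y-\mu_X)e_X$. The IPW estimator averages $2(2A-1)Ye_X$, which corresponds to the outcome model $\nu_a\equiv L_0$. The two covariances are diagonal, with entries $4p_x\mu_x(1-\mu_x)$ and $4p_x\mu_x$.

Choose $\mu_x=1-\lambda_x/\lambda'_x$ and $p_x\propto\lambda'_x/\mu_x$. Adding $\epsilon h_x/p_x$ to $\Pr(Y=1\mid A=1,X=x)$ gives a path with derivative $h$. ∎

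## C. Quantile and Sample Size Bounds

### C.1 Supporting Lemma

**Lemma C.1.** *For $\alpha\le0.1$, the quantity $D_\alpha(\Sigma)$ is nondecreasing in each eigenvalue of $\Sigma$. Hence $\Sigma\preceq\Sigma'$ implies*

$$D_\alpha(\Sigma')\ge D_\alpha(\Sigma)\ge(c_\alpha-1)\|\Sigma\|.$$

*Proof.* Let $Q=\sum_{j\le m}\lambda_j\zeta_j^2$ have distribution function $F$ and density $f$. Let $F_j$ and $f_j$ be those of $Q+\lambda_j\chi^2_2$, with independent summands. Comparing Laplace transforms gives

$$1-F_j(x)=E[\zeta_j^21\{Q>x\}],\qquad \partial_{\lambda_j}F=-f_j,\qquad f=f_j+2\lambda_jf_j'.$$

At $q=q_\alpha(\Sigma)$, implicit differentiation yields

$$\partial_{\lambda_j}q=f_j(q)/f(q)=1-2\lambda_jf_j'(q)/f(q).$$

Among events of probability $p$, the event $\{\zeta_j^2>c_p\}$ maximizes the integral of $\zeta_j^2$. Therefore

$$1-F_j(q_p(\Sigma))\le\Pr(\chi_3^2>c_p).\tag{3}$$

For $p=\alpha\le0.1$, the right side is below $0.44$. By (E1), $F_j$ is concave near $q$. So $f_j'(q)\le0$ and $\partial_{\lambda_j}q\ge1$, which proves the first claim.

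The ordered eigenvalues of $\Sigma'$ dominate those of $\Sigma$, and these dominate $(\lambda_1,0,0,\dots)$. This gives the display. ∎

### C.2 Proof of Theorem 3.7

*Upper bound.* By (E1), there is $c>0$ such that $g(y)\ge g(z)+c(y-z)$ for all $y$. Since $Q$ has the law of $g(\zeta)$,

$$-\frac1u\log Ee^{-uQ}-\frac{z^2}{2u}\ge g(z)-\frac{(uc+z)^2}{2u}.$$

Take $u=-z/c$ if $z<0$, and let $u\downarrow0$ if $z=0$.

*Lower bound.* Work in $\mathbb R^m$ with $\Sigma=\operatorname{diag}(\lambda_j)\succ0$, and let $S(w)=\sum_j\lambda_jw_j^2$. Then $Q$ has the law of $S(\Sigma^{-1/2}h+\xi)$ with $\xi\sim N(0,I_m)$. Fix $u>0$, put $x=g(z)$, and let $B=\{S\le x\}$. For $t>0$, define

$$v(t,w)=\Phi^{-1}\big(\Pr\{w+\sqrt t\,\xi\in B\}\big),$$

$$V(t,w)=-\log Ee^{-uS(w+\sqrt t\xi)}=\sum_j\Big\{\frac12\log(1+2u\lambda_jt)+\frac{u\lambda_jw_j^2}{1+2u\lambda_jt}\Big\}.$$

Both $\Phi(v)$ and $e^{-V}$ solve the heat equation, so

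$$\partial_tv=\tfrac12\Delta v-\tfrac12v|\nabla v|^2,\qquad \partial_tV=\tfrac12\Delta V-\tfrac12|\nabla V|^2.\tag{4}$$

The function $v(t,\cdot)$ is smooth and even, and it is concave by Ehrhard's inequality. With $\kappa=2u\lambda_1$, we have $0\prec\nabla^2V\preceq\kappa I$.

Write $v_-=\max(-v,0)$ and fix $\delta>0$. We claim that

$$\Psi(t,w):=\tfrac12v_-^2-V+ux+(\kappa/2+\delta)t\ge0\quad\text{on }(0,1]\times\mathbb R^m.\tag{5}$$

*Step 1: a negative infimum is attained.* If $w\notin B$, then $B$ lies in a half-space at distance $\operatorname{dist}(w,B)$ from $w$. Hence $v_-\ge\operatorname{dist}(w,B)/\sqrt t$ for all $w$. For $t\le1$, we also have

$$V\le\frac{\kappa}{1+\kappa}\,\frac{|w|^2}{2t}+\frac m2\log(1+\kappa).$$

As $B$ is bounded, $\Psi\to\infty$ when $|w|\to\infty$, uniformly in $t\in(0,1]$.

Now let $(t,w)\to(0,w_0)$. If $w_0\notin B$, then $\Psi\to\infty$. If $w_0\in B$, then $\liminf\Psi\ge u(x-S(w_0))\ge0$.

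So if (5) fails, $\Psi$ attains its minimum at some $(t,w)$ with $0<t\le1$. Since $\Psi$ is continuously differentiable, $\nabla\Psi=0$ and $\partial_t\Psi\le0$ there.

*Step 2: the minimizer has $v<0$.* Suppose $v\ge0$ there. Then $\nabla\Psi=0$ gives $\nabla V=0$, so $w=0$. By evenness $\nabla v(t,0)=0$, and so $v_-(t,w')^2=O(|w'|^4)$ as $w'\to0$. However, $V(t,w')-V(t,0)$ is a positive definite quadratic form. Thus $\Psi(t,w')<\Psi(t,0)$ for small $w'\ne0$, a contradiction.

*Step 3: the time derivative is positive.* Since $v<0$, the function $\Psi$ is smooth near the minimizer. There,

$$v\nabla v=\nabla V,\qquad v\nabla^2v+\nabla v\,\nabla v^\top\succeq\nabla^2V.$$

Choose an orthonormal basis in which all vectors but the first are orthogonal to $\nabla v$. For $i\ge2$, we get $v\,\partial_{ii}v\ge\partial_{ii}V$. For $i=1$, concavity and $v<0$ give $v\,\partial_{11}v\ge0\ge\partial_{11}V-\kappa$. Summing, $v\Delta v\ge\Delta V-\kappa$.

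In (4), the gradient terms cancel because $v\nabla v=\nabla V$. Hence

$$\partial_t\Psi=\tfrac12(v\Delta v-\Delta V)+\kappa/2+\delta\ge\delta>0.$$

This contradicts Step 1 and proves (5).

Evaluate (5) at $t=1$ and $w=\Sigma^{-1/2}h$, where $v=z\le0$, and let $\delta\downarrow0$. We obtain

$$g(z)\ge\frac1u\Big\{-\log Ee^{-uQ}-\frac{z^2}2\Big\}-\lambda_1 .$$

For each fixed $u$, this passes to general $\Sigma$ and $h$ by approximation. Taking the supremum over $u$ gives the lower bound.

Finally, $\tilde g(0)=EQ$, by Jensen's inequality and the limit $u\downarrow0$. ∎

### C.3 Proof of Proposition 3.8

Write $D=D_\alpha(\Sigma)$ and $R_u=(I+2u\Sigma)^{-1}$, and note that $z_\beta\le0$.

With mean $\sqrt Nh$ and $N=N(\Sigma,h)$, we have $g(z_\beta)=\operatorname{tr}\Sigma+D$. The lower bound in Theorem 3.7 and (2) give, for every $u$,

$$N\langle h,R_uh\rangle\le D+\|\Sigma\|+r_\Sigma(u)+z_\beta^2/(2u).$$

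This is the upper bound on $N$.

If $0\le N_1<M(\Sigma,h;D)$, then (2) gives $\tilde g(z_\beta)\le\operatorname{tr}\Sigma+D$ for the mean $\sqrt{N_1}h$. By Theorem 3.7, the power at $N_1$ is at most $\beta$, so $N_1\le N$. This is the lower bound.

As $\Sigma$ increases, $r_\Sigma(u)$ increases and $R_u$ decreases. So $M(\Sigma,h;d)$ is nondecreasing in $\Sigma$ and in $d$. Also,

$$M(\Sigma,h;\kappa d)\le\kappa M(\Sigma,h;d)\quad\text{for }\kappa\ge1.\tag{6}$$

The remaining claims now follow from Lemma C.1. ∎

## D. Guarantees for the MMD Test

### D.1 Proof of Theorem 3.1

Let $\beta\ge1/2$, and let $\kappa$ be the middle expression in (1). By Proposition 3.8, monotonicity of $M$, and (6),

$$N(\Sigma,h)\le M(\Sigma',h;\kappa D_\alpha(\Sigma'))\le\kappa M(\Sigma',h;D_\alpha(\Sigma'))\le\kappa N(\Sigma',h).$$

Lemma C.1 gives $\kappa\le c_\alpha/(c_\alpha-1)$.

Now let $\beta<1/2$ and $\|h\|=1$, and show the target power as a subscript on $N$. At power $1/2$ we have $M(\Sigma,h;d)=d$. So, for every $\Sigma$,

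$$D_\alpha(\Sigma)\le N_{1/2}(\Sigma,h)\le D_\alpha(\Sigma)+\|\Sigma\|.$$

The convex function in (E2) takes the values $-z_\alpha$, $-z_\beta$ and $0$ at $t=0$, $\sqrt{N_\beta}$ and $\sqrt{N_{1/2}}$. Hence $\sqrt{N_\beta/N_{1/2}}\ge1-z_\beta/z_\alpha$. Applying this to $\Sigma'$ and using Lemma C.1,

$$N_\beta(\Sigma',h)\ge(1-z_\beta/z_\alpha)^2D_\alpha(\Sigma).\tag{7}$$

On the other hand, $N_\beta(\Sigma,h)\le N_{1/2}(\Sigma,h)\le D_\alpha(\Sigma)\,c_\alpha/(c_\alpha-1)$. ∎

### D.2 Proof of Theorem 3.2

*The gain exceeds one.* Take $\Sigma=\operatorname{diag}(I_m,0)$, $\Sigma'=\operatorname{diag}(I_m,s)$ and $h=e_{m+1}$. Let $\bar F$ be the survival function of $\chi^2_m$, with upper quantiles $x_p$. Then $N=N(\Sigma,h)=x_\alpha-x_\beta$.

The function $\bar F$ is bounded, and smooth on $(0,\infty)$. Taylor expansion of $E\bar F(q-s\zeta^2)=\alpha$ gives $q_\alpha(\Sigma')=x_\alpha+s+o(s)$ as $s\downarrow0$. A second expansion gives

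$$\Pi(\Sigma',\sqrt Nh)=E\bar F\big(x_\beta+s+o(s)-2\sqrt{Ns}\,\zeta-s\zeta^2\big)=\beta+2Ns\bar F''(x_\beta)+o(s).$$

The $\chi^2_m$ density has negative derivative at every positive point beyond $m-2$. Therefore

$$x_\beta>m-2\quad\Longrightarrow\quad\mathrm{Gain}>1\text{ for small }s.\tag{8}$$

With $m=1$, this covers all $\alpha<\beta$.

*Part 1.* Theorem 3.1 gives the upper bounds. For the lower bounds, write $c=c_\alpha\to\infty$, fix $\mu\ge0$ and $\sigma>0$, and take

$$\Sigma=\operatorname{diag}(1,0),\qquad \Sigma'=\operatorname{diag}(1,s),\qquad s=\frac{\sigma^2}{4c},\qquad h=(\mu,\sqrt c).$$

We first show that $q_\alpha(\Sigma')=c+o(1)$. It is at least $c$. Let $\bar F$ be the $\chi^2_1$ survival function, whose hazard rate tends to $1/2$. For $\delta>0$ and large $c$,

$$\Pr(\zeta_1^2+s\zeta_2^2>c+\delta)\le\bar F(c+\delta)Ee^{s\zeta_2^2}+\Pr(s\zeta_2^2>c/2)=\alpha\{e^{-\delta/2}+o(1)\}.$$

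Here we used $\Pr(s\zeta_2^2>c/2)\le2e^{-c^2/\sigma^2}=o(\alpha)$. Thus $q_\alpha(\Sigma')\le c+\delta$ eventually.

Put $W=(\zeta_1+\mu)^2$ and $N=1+y/c$ with $y$ fixed. The two statistics, minus $c$, converge in law to $y+W$ and $y+W+\sigma\zeta_2$. Writing $x_\beta(\cdot)$ for the upper $\beta$-quantile, we conclude that

$$c\,(\mathrm{Gain}-1)\to x_\beta(W+\sigma\zeta_2)-x_\beta(W).\tag{9}$$

For $\mu=0$ and small $\sigma$, the limit is positive at any given $\beta$, because

$$\Pr(W+\sigma\zeta_2>c_\beta)=\beta+\tfrac12\sigma^2\bar F''(c_\beta)+o(\sigma^2)>\beta.$$

For $\beta=1/2$, let $\sigma\to\infty$. Dominated convergence gives

$$\sigma\{E\Phi((x-W)/\sigma)-\tfrac12\}\to(x-EW)/\sqrt{2\pi}.$$

So the median of $W+\sigma\zeta_2$ tends to $EW=\mu^2+1$. As $\mu\to\infty$, the median of $W$ is $\mu^2+o(1)$. Hence the limit in (9) can be made arbitrarily close to one.

*Parts 2 and 3, lower bounds.* Take $\Sigma=\operatorname{diag}(1,0)$, $\Sigma'=I_2$ and $h=e_2$, and let $L=\log(1/\alpha)$. Then $N(\Sigma,h)=c_\alpha-c_\beta$ and $q_\alpha(\Sigma')=2L$. The competitor rejects whenever its second coordinate exceeds $\sqrt{2L}$. So

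$$\Gamma(\alpha,\beta)\ge\frac{c_\alpha-c_\beta}{(\sqrt{2L}-z_\beta)^2}.$$

As $p\to0$, both $c_p$ and $z_p^2$ equal $2\log(1/p)-O(\log\log(1/p))$. This gives both lower bounds. Theorem 3.1 gives the matching upper bound in part 2.

*Part 3, upper bound.* Let $\beta=\alpha^\theta$ and $\|h\|=1$. By symmetry,

$$\Pr(\|\mathbb H_\Sigma+\sqrt Nh\|^2>x+N)\ge\tfrac12\Pr(\|\mathbb H_\Sigma\|^2>x).$$

Hence $N(\Sigma,h)\le D_\alpha(\Sigma)-D_{2\beta}(\Sigma)$.

Let $Q=\sum_{j\le m}\lambda_j\zeta_j^2$. The variable $Q+\lambda_1\chi^2_2$ has density proportional to

$$e^{-x/(2\lambda_1)}\int1\Big\{\sum_j\lambda_jw_j^2\le x\Big\}\exp\Big\{-\frac12\sum_j\Big(1-\frac{\lambda_j}{\lambda_1}\Big)w_j^2\Big\}\,dw.$$

By Prékopa's theorem, this density and its survival function are log-concave. So its upper $e^{-y}$-quantile $q^+(y)$ is concave in $y$. Also $q^+(1)\ge\operatorname{tr}\Sigma$ and $q^+(L)\ge q_\alpha(\Sigma)$.

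Define $L'$ by $e^{-L'}=\Pr(\chi^2_3>c_{2\beta})$. Then $L'/L\to\theta$, and (3) gives $q_{2\beta}(\Sigma)\ge q^+(L')$. Once $1\le L'\le L$, concavity yields

$$D_{2\beta}(\Sigma)\ge\frac{L'-1}{L-1}\,D_\alpha(\Sigma).$$

Thus $N(\Sigma,h)\le(1-\theta+o(1))D_\alpha(\Sigma)$, uniformly in $\Sigma$. Dividing by (7) gives the limit $(1-\theta)/(1-\sqrt\theta)^2=(1+\sqrt\theta)/(1-\sqrt\theta)$. ∎

### D.3 Proof of Theorem 3.3

If $\beta\le1/2$, Theorem 3.7 gives $x_\beta\ge m-1$ for the $\chi^2_m$ law. So (8) supplies a counterexample with $\|\Sigma\|_2^2/\|\Sigma\|^2=m$ for every $m$.

Let $\beta>1/2$, and suppose that no $r_0$ exists. After rescaling, there is a sequence of triples $(\Sigma,\Sigma',h)$ with

$$2\|\Sigma\|_2^2=1,\qquad\|\Sigma\|\to0,\qquad N(\Sigma',h)<N(\Sigma,h)=1.$$

Put $d=D_\alpha(\Sigma)$. By Lemma B.1, $\|h\|$ is bounded, so $\langle h,\mathbb H_\Sigma\rangle\to0$ in probability. Lyapunov's central limit theorem then gives $d\to z_\alpha$ and $d-\|h\|^2\to z_\beta<0$. By (1) and Lemma C.1, we have $d\le D_\alpha(\Sigma')<d+\|\Sigma\|$. So $D_\alpha(\Sigma')\to z_\alpha$ as well.

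*Step 1: the competitor also has small eigenvalues.* Suppose $\|\Sigma'\|\ge\eta>0$ along a subsequence. We may take $\eta$ as small as we wish. By Lemma C.1, $D_\alpha(\Sigma')$ is at least the value of $D_\alpha$ for the spectrum $(\eta,\lambda_2,\lambda_3,\dots)$. That value converges to the upper $\alpha$-quantile of $\zeta_0+\eta(\zeta_1^2-1)$. By Taylor expansion, this quantile is $z_\alpha(1+\eta^2)+o(\eta^2)>z_\alpha$, a contradiction.

So $\|\Sigma'\|\to0$. The central limit theorem for $\Sigma'$, together with $D_\alpha(\Sigma')\to z_\alpha$, then gives $2\|\Sigma'\|_2^2\to1$.

*Step 2: interpolation.* For $s\in[0,1]$, let

$$\Theta=\Sigma'-\Sigma,\qquad\Sigma_s=\Sigma+s\Theta,\qquad Y_s=\|\mathbb H_{\Sigma_s}+h\|^2-\operatorname{tr}\Sigma_s.$$

With $R=(I-2i\omega\Sigma_s)^{-1}$, and the inner product extended bilinearly, the characteristic function of $Y_s$ is

$$\chi_s(\omega)=\det(I-2i\omega\Sigma_s)^{-1/2}\exp\{i\omega\langle h,Rh\rangle-i\omega\operatorname{tr}\Sigma_s\}.$$

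Using $R-I=2i\omega\Sigma_sR$, we find

$$\partial_s\chi_s=-2\omega^2m_s(\omega)\chi_s,\qquad m_s(\omega)=\operatorname{tr}(\Theta\Sigma_sR)+\langle Rh,\Theta Rh\rangle.$$

Both terms of $m_s(0)$ are nonnegative. Since $\|R\|\le1$,

$$|\operatorname{tr}(\Theta\Sigma_s(R-I))|\le2|\omega|\,\|\Sigma'\|\operatorname{tr}(\Theta\Sigma_s),$$

$$\|\Theta^{1/2}(R-I)h\|^2\le4\omega^2\|h\|^2\,\|\Sigma'\|\operatorname{tr}(\Theta\Sigma_s).$$

Hence $|m_s(\omega)-m_s(0)|\le o(1)(1+\omega^2)\,m_s(0)$, uniformly in $s$ and $\omega$.

*Step 3: the sign of the derivative.* By Step 1, $\chi_s(\omega)e^{-i\omega d}\to e^{-\omega^2/2-i\omega z_\beta}$ for each $\omega$, uniformly in $s$. Once $\|\Sigma\|\le0.1$, concavity of the logarithm gives

$$|\chi_s(\omega)|\le\prod_j(1+4\omega^2\lambda_j^2)^{-1/4}\le(1+0.04\,\omega^2)^{-12}.$$

Fourier inversion and dominated convergence now give, uniformly in $s$,

$$\partial_s\Pr(Y_s\le d)=\frac1\pi\int(-i\omega)\,m_s(\omega)\chi_s(\omega)e^{-i\omega d}\,d\omega=2m_s(0)\{\Phi''(z_\beta)+o(1)\}.$$

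Since $z_\beta<0$, we have $\Phi''(z_\beta)>0$. So eventually the derivative is nonnegative on all of $[0,1]$, and

$$\Pi(\Sigma',h)\le\Pr(Y_1>d)\le\Pr(Y_0>d)=\beta.$$

This contradicts $N(\Sigma',h)<1$. ∎

## E. Guarantees for Other Tests

### E.1 Proof of Proposition 3.4

Let $\|h\|=1$, $\rho=\gamma\operatorname{tr}\Sigma$ and $\Omega=(\Sigma+\rho I)^{-1}$. Define $\rho'$ and $\Omega'$ from $\Sigma'$ in the same way. By Lemma B.1, the two sample sizes satisfy

$$N\asymp\frac{\|\Omega\Sigma\|_2}{\langle h,\Omega h\rangle},\qquad N'\asymp\frac{\|\Omega'\Sigma'\|_2}{\langle h,\Omega'h\rangle}.$$

Note that $\|\Omega\Sigma\|_2^2\le\operatorname{tr}(\Omega\Sigma)\le1/\gamma$ and $\Omega'\preceq\Omega$.

If $\|\Sigma'\|>\rho'$, then $\|\Omega'\Sigma'\|_2\ge1/2$, so $N/N'\lesssim\gamma^{-1/2}$. If $\|\Sigma'\|\le\rho'$, then $\frac12I\preceq\rho'\Omega'\preceq I$, so $N'\asymp\|\Sigma'\|_2\ge\|\Sigma\|_2$. In that case we use

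$$N\lesssim\|\Omega\Sigma\|_2(\|\Sigma\|+\rho)\le(\gamma^{-1/2}+1)\|\Sigma\|_2.$$

This proves the upper bound.

Since $\Gamma^{\rm Wald}\ge1$, the lower bound needs proof only for $\gamma\le1$. Let $m=\lceil1/\gamma\rceil$ and $h=e_1$, and take

$$\Sigma=\operatorname{diag}(1,I_m/m,0_{m^2}),\qquad\Sigma'=\operatorname{diag}(1,I_m/m,I_{m^2}/m).$$

Then $\|\Omega\Sigma\|_2\ge\sqrt m/5$ and $\langle h,\Omega h\rangle\le1$, so $N\gtrsim\gamma^{-1/2}$. Also $\rho'\ge1=\|\Sigma'\|$, so $N'\asymp\|\Sigma'\|_2\le\sqrt3$. ∎

### E.2 Proof of Theorem 3.5: Finiteness

Let $c$ be the critical value of the aggregated test based on the efficient estimator. Let $\alpha_j$ be the null probability that $T^j>cq_\tau^j$.

If $c\le1$, then $\alpha_j\ge\tau$ for all $j$. If $c>1$, then $\alpha_i\le\tau$ for all $i$, and Royen's inequality gives

$$1-\alpha\ge(1-\alpha_j)(1-\tau)^{J-1}\quad\text{for all }j.$$

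So when $(1-\tau)^{J-1}>1-\alpha$, every $\alpha_j$ is bounded below by a positive constant depending only on $(\alpha,\tau,J)$.

Write $\Sigma^j$ and $h^j$ for the blocks. Lemma B.1(1) gives $N\lesssim\min_j\|\Sigma^j\|_2/\|h^j\|^2$. For the competitor, Lemma B.1(2) and a union bound show that the power is at most $\alpha+CJ\eta^{1/6}$ at any sample size $N_1$ with $N_1\|h^j\|^2\le\eta\|\Sigma'^j\|_2$ for all $j$. Taking $\eta$ small gives $N'\gtrsim\min_j\|\Sigma'^j\|_2/\|h^j\|^2\gtrsim N$. ∎

### E.3 Proof of Theorem 3.5: Unboundedness

Suppose $(1-\tau)^{J-1}\le1-\alpha$. Take $J$ independent blocks of dimension $m$, with

$$\Sigma^j=\operatorname{diag}(1,0,\dots,0)\ \ (j<J),\qquad\Sigma^J=I_m,\qquad\Sigma'^j=I_m\ \ (j\le J).$$

Let $h$ be a unit vector in block $J$. The competitor tests each block at level $1-(1-\alpha)^{1/J}$, so $N'\lesssim\sqrt m$ by Lemma B.1.

For the efficient test, independence gives

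$$1-\alpha=(1-\alpha_J)\Pr(\zeta^2\le c\,c_\tau)^{J-1}.$$

Suppose $\alpha_J\ge a>0$ along a subsequence as $m\to\infty$. Under the null, $T^J/q^J_\tau\to1$ in probability, so $\limsup c\le1$. The display then yields $1-\alpha\le(1-a)(1-\tau)^{J-1}<1-\alpha$, which is impossible. Hence $\alpha_J\to0$.

By the central limit theorem, at sample size $K\sqrt m$ with $K$ fixed, block $J$ rejects with probability tending to zero. The total power is then at most $\alpha+o(1)$. So $N/\sqrt m\to\infty$, and the gain diverges.

To obtain this example from a grid of bandwidths, use App. B.3 with $Y\in\{0,\delta_i\}$ in the strata of block $i$. Let $\xi^i$ denote the limiting coordinates of that block. A Gaussian outcome kernel with bandwidth $\sigma_j$ gives the statistic

$$\sum_i2\big(1-e^{-\delta_i^2/(2\sigma_j^2)}\big)\|\xi^i\|^2.$$

Multiply block $i$ by $\eta^i$ with $\eta$ small, and then choose $\sigma_1\ll\delta_1\ll\sigma_2\ll\cdots\ll\sigma_J\ll\delta_J$. Up to a constant factor, which the aggregated test ignores, the $j$th statistic becomes arbitrarily close to the squared norm of block $j$. Continuity transfers the lower bound. ∎

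### E.4 Proof of Proposition 3.6

The case $p=2$ follows from Lemma B.1. In the other cases, we work in $\mathbb R\times\mathbb R^m$ and write $\mathbf 1$ for the vector of ones.

*Case $2<p<\infty$.* Let $s=m^{-1/(2p)}$, and take

$$\Sigma=\operatorname{diag}(1,0_m),\qquad\Sigma'=\operatorname{diag}(1,s^2I_m),\qquad h=(0,sm^{-1/4}\mathbf 1).$$

Since $\|h\|_{\ell_p}^p=m^{1/2-p/4}\to0$, the efficient sample size diverges.

The $p$th power of the competitor's statistic is $|\zeta_0|^p+m^{-1/2}\sum_{i=1}^m|\zeta_i+\sqrt Nm^{-1/4}|^p$. As $\epsilon\to0$,

$$E|\zeta+\epsilon|^p=\{1+p\epsilon^2/2+o(\epsilon^2)\}\,E|\zeta|^p.\tag{10}$$

So after subtracting $\sqrt m\,E|\zeta|^p$, it converges to $|\zeta_0|^p$ plus an independent normal variable with mean $NpE|\zeta|^p/2$ and fixed variance. The competitor's sample size therefore stays bounded.

*Case $p=\infty$.* Use the same covariances with $s^2=c_\alpha/(2\log m)$, and let $h=(0,\mathbf 1)$. The efficient test has power $\alpha$ for all $N<c_\alpha$. The competitor's statistic converges to $\max\{|\zeta_0|,\sqrt{c_\alpha}+\sqrt N\}$, and its critical value converges to $\sqrt{c_\alpha}$. Its power therefore tends to one for every $N>0$.

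*Case $1\le p<2$.* Let $h=(1,0)$, and take

$$\mathbb H_\Sigma=(0,m^{-1/p}\zeta_0\mathbf 1),\qquad\mathbb H_{\Sigma'}=\mathbb H_\Sigma+m^{-1/p}s\,(0,\zeta_1,\dots,\zeta_m).$$

The efficient sample size satisfies $N^{p/2}=c_\alpha^{p/2}-c_\beta^{p/2}>0$ for all $m$.

As $m\to\infty$, the $p$th power of the competitor's statistic converges to $N^{p/2}+E[|\zeta_0+s\zeta|^p\mid\zeta_0]$. By (10), the last term equals $s^pE|\zeta|^p+O_P(s^{p-2})$ as $s\to\infty$. The random part vanishes, while the signal $N^{p/2}$ is unchanged. So the competitor's sample size can be made arbitrarily small. ∎
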